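# ONE COPOSITIVE LIFTING CAN OUTPERFORM LINEARLY MANY LOVÁSZ–SCHRIJVER ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and Pasechnik [*SIAM J. Optim.*, 12 (2002), pp. 875–892] obtained semidefinite bounds $\vartheta^{(r)}(G)$ on the stability number $\alpha(G)$ from copositive programming, and asked how these relate to the lift-and-project method of Lovász and Schrijver. We show that the semidefinite Lovász–Schrijver procedure cannot efficiently simulate even the first lifting $\vartheta^{(1)}$. We construct two infinite families of $n$-vertex graphs with $\vartheta^{(1)}(G)=\alpha(G)$. In the first, for a prescribed $\epsilon\in(0,1)$ and some $c=c(\epsilon)>0$, one has $\alpha(G)\ge n^c$, and the Lovász–Schrijver bound is at least $\alpha(G)^{2-\epsilon}$ after $n^c$ rounds. In the second, that bound is at least $\alpha(G)+1$ after $\Omega(n)$ rounds. For every constant $R$, we also give bounded-degree graphs on which it exceeds the Lasserre bound of order six by a factor $R$ after $\Omega_R(n)$ rounds.

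**Key words.** stability number, copositive cone, lift-and-project, semidefinite programming, integrality gap

**AMS subject classifications.** 90C22, 05C69, 90C27, 68Q17

## 1. Introduction

A semidefinite relaxation can be strengthened in two ways. One may add products of pairs of variables, project back, and repeat, as in the procedure $N_+$ of Lovász and Schrijver [18]. One may also add products of higher degree in a single step. This is the approach of Lasserre [14], and of de Klerk and Pasechnik [6], whose bounds $\vartheta^{(r)}(G)$ use Parrilo's approximations of the copositive cone [20]. We write $\operatorname{ls}^{(t)}(G)$ for the bound on $\alpha(G)$ after $t$ rounds of $N_+$.

The final section of [6] raises the problem of relating the two schemes, and conjectures that $\alpha(G)-1$ copositive liftings suffice. Baek and Vargas [3] have recently proved the conjecture. Both hierarchies are thus exact after at most $\alpha(G)$ steps, and both are refined by Lasserre's hierarchy [11, 15]. Moreover, $\operatorname{ls}^{(1)}\le\vartheta^{(0)}$ for all graphs. For a pentagon with sufficiently many isolated vertices, $\operatorname{ls}^{(1)}$ is exact and $\vartheta^{(1)}$ is not [16]. These facts leave open whether a few rounds of $N_+$ always recover a given copositive lifting.

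In this paper we show that they do not. Each of the following holds for an infinite family of graphs, where $n$ is the number of vertices.

- Given $\epsilon\in(0,1)$, there is $c>0$ such that $\vartheta^{(1)}=\alpha\ge n^c$, while $\operatorname{ls}^{(t)}\ge\alpha^{2-\epsilon}$ for $t\le n^c$ (Theorem 3.1).
- For an absolute constant $c>0$, one has $\vartheta^{(1)}=\alpha$, while $\operatorname{ls}^{(t)}\ge\alpha+1$ for $t\le cn$ (Theorem 4.1).
- Given $R$, there is $c>0$ such that $\operatorname{ls}^{(t)}$ is at least $R$ times the Lasserre bound of order six for $t\le cn$ (Theorem 4.2).

The lifting $r=1$ is the lowest for which such results can hold. The number of rounds in the last two is optimal up to a constant factor. By [11], the first two also hold for the Lasserre bound of order two with nonnegativity constraints.

Linear lower bounds for $N_+$ alone are known [22, 2], and those of [22] extend to Lasserre's hierarchy [21]. The difficulty here is to obtain such bounds on graphs that have a certificate of constant degree. The closest separations known to us concern other problems. Sums of squares of constant degree solve unique games instances that resist a slowly growing number of rounds of weaker hierarchies [4]. Communication complexity gives polynomial rank bounds for composed pebbling formulas, which have narrow resolution refutations [10].

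Our constructions exploit one difference between the methods. The bound $\vartheta^{(1)}$ uses a symmetric array of third moments. Successive rounds of $N_+$ need not assign the same value to a triple when its members are taken in different orders.

### 1.1. Preliminaries

**The copositive bounds.** Let $G=(V,E)$ have adjacency matrix $A_G$, let $e$ be the all-one vector, and put
$$\Phi_{G,\lambda}(x)=x^T\big(\lambda(I+A_G)-ee^T\big)x .$$
Then $\vartheta^{(r)}(G)$ is the least $\lambda$ for which $(e^Tx)^r\Phi_{G,\lambda}(x)$ becomes a sum of squares when each $x_a$ is replaced by $x_a^2$. One has $\alpha(G)\le\vartheta^{(r)}(G)$ [6].

**The Lasserre bounds.** Consider polynomials of degree at most $2d$, modulo $x_a^2=x_a$ and $x_ax_b=0$ for $ab\in E$. The bound $\operatorname{las}^{(d)}(G)$ is the maximum of $\tilde{\mathbb E}(e^Tx)$ over linear functionals with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le d$.

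**The Lovász–Schrijver bounds.** Let
$$\mathcal F^0(G)=\{(x_0,x):\ 0\le x_a\le x_0\ (a\in V),\ \ x_a+x_b\le x_0\ (ab\in E)\}.$$
The convex cone $\mathcal F^{t+1}(G)$ consists of the vectors $Ye_0$, where $Y$ is indexed by $\{0\}\cup V$ and
$$Y\succeq0,\qquad \operatorname{diag}Y=Ye_0,\qquad Ye_a,\ Y(e_0-e_a)\in\mathcal F^t(G)\quad(a\in V).\tag{1}$$
These cones decrease with $t$, and contain $(1,x)$ for every incidence vector $x$ of a stable set. We put
$$\operatorname{ls}^{(t)}(G)=\max\{e^Tx:(1,x)\in\mathcal F^t(G)\}.$$
We need the following standard properties.

LEMMA 1.1. *Let $(x_0,x)\in\mathcal F^t(G)$.*

(a) *If $z\ge0$, $0\le y\le x+z$, and $y_0\ge x_0+e^Tz$, then $(y_0,y)\in\mathcal F^t(G)$.*

(b) *If $x$ vanishes on $a$ and its neighbors, then $(x_0,x+x_0e_a)\in\mathcal F^t(G)$.*

(c) *If $G$ is an induced subgraph of $G'$, the extension of $(x_0,x)$ by zeros lies in $\mathcal F^t(G')$.*

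(d) *If $\varphi:G'\to G$ is a homomorphism, then $(x_0,x\circ\varphi)\in\mathcal F^t(G')$.*

*Proof.* Let $\Pi$ be a linear map that retains $x_0$, and whose other output coordinates are input coordinates or zero. Suppose that $\Pi$ maps the vectors of $\mathcal F^0(G)$ vanishing on a fixed set of vertices into $\mathcal F^0(G')$. The same then holds for all $t$, by induction: replace $Y$ in (1) by $\Pi Y\Pi^T$, and note that a zero diagonal entry forces a zero row.

This proves (b)–(d), and shows that any vertex coordinate may be set to zero. Part (a) follows by convexity, since the cone contains $(1,0)$ and all $(1,e_a)$. □

## 2. The first lifting via random triples

Write $b\simeq c$ if the vertices $b,c$ are equal or adjacent.

DEFINITION 2.1. *A random triple $(a,b,c)$ of vertices is admissible if its law $T_{abc}$ is invariant under permutations of the indices, and the matrix $(T_{abc})_{b,c}$ is positive semidefinite for each $a$. Let $\delta(G)$ be the minimum of $\Pr(b\simeq c)$ over admissible triples.*

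LEMMA 2.2. *If $\lambda\delta(G)\ge1$, then $\vartheta^{(1)}(G)\le\lambda$. Suppose also that $\lambda\ge2$ is an integer, and obtain $G^+$ by adding $\lambda$ mutually nonadjacent vertices, each joined to all of $G$. Then*
$$\vartheta^{(1)}(G^+)=\alpha(G^+)=\lambda,\qquad \operatorname{ls}^{(t)}(G^+)\ge\operatorname{ls}^{(t)}(G)\quad(t\ge0).$$

*Proof.* Let $\mathcal Q$ be the cone generated by the cubic monomials and the forms $x_a\ell(x)^2$, where $\ell$ is a linear form of unit norm. It is closed, since its generators form a compact set and have positive integral over the simplex.

Suppose that $(e^Tx)\Phi_{G,\lambda}\notin\mathcal Q$. The values of a separating functional on the monomials $x_ax_bx_c$ then give, after normalization, an admissible triple with $\lambda\Pr(b\simeq c)<1$. This is impossible. Members of $\mathcal Q$ become sums of squares when the variables are squared, so $\vartheta^{(1)}(G)\le\lambda$.

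Let $\Phi_1,\Phi_2$ be the forms belonging to $G$ and to the added stable set, and let $s_1,s_2$ be the sums of their variables. Then
$$(s_1+s_2)\Phi_{G^+,\lambda}=s_1\Phi_1+s_2\Phi_2+s_2\big(\Phi_1+2(\lambda-1)s_1^2\big)+s_1\big(\Phi_2+2(\lambda-1)s_2^2\big).$$
The first term lies in $\mathcal Q$, the form $\Phi_2$ is positive semidefinite, and the last two terms have nonnegative coefficients. Thus $\vartheta^{(1)}(G^+)\le\lambda\le\alpha(G^+)$. The last assertion is Lemma 1.1(c). □

The added vertices serve only to make $\vartheta^{(1)}$ exact. The separations below already hold without them.

LEMMA 2.3. *Let $G[k]$ arise by replacing each vertex of $G$ by $k$ nonadjacent copies, with copies of adjacent vertices being adjacent. Then $\delta(G[k])\ge\delta(G)/k$ and $\operatorname{ls}^{(t)}(G[k])\ge k\operatorname{ls}^{(t)}(G)$.*

*Proof.* An admissible triple in $G[k]$ projects to one in $G$, with the same probability of adjacency. The law of $(b,c)$ is a positive semidefinite matrix, so the entries of each $k\times k$ diagonal block sum to at most $k$ times its trace. This gives the first inequality. The second is Lemma 1.1(d). □

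## 3. A polynomial gap after polynomially many rounds

THEOREM 3.1. *For every $\epsilon\in(0,1)$ there are $c>0$ and infinitely many graphs $G$ such that, with $n=|V(G)|$,*
$$\vartheta^{(1)}(G)=\alpha(G)\ge n^c\qquad\text{and}\qquad \operatorname{ls}^{(t)}(G)\ge\alpha(G)^{2-\epsilon}\quad(t\le n^c).$$

### 3.1. The graphs

Fix an integer $D\ge2$, put $M=2D$, and let $q$ be a prime that is large in terms of $D$. We use two auxiliary graphs.

The first is the norm graph of Kollár, Rónyai, and Szabó [13]. Its *nodes* are the $K=q^D$ elements of $\mathbb F_{q^D}$. We put $\Gamma_{uv}=1$ if $u+v$ has norm one over $\mathbb F_q$, and $\Gamma_{uv}=0$ otherwise. Loops are allowed. By [13], any $D$ distinct nodes have at most $D!$ common neighbors. Hence, for every set $W$ of nodes,
$$\#\{v:\ v\text{ has at least }D\text{ neighbors in }W\}\le|W|^D.\tag{2}$$
The sum of a nontrivial additive character over the elements of norm one is an average of Gauss sums, and so has modulus at most $\sqrt K$ [17, Chapter 5]. Writing $\pi$ for the degree of $\Gamma$ divided by $K$, we obtain
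$$\|\Gamma-\pi ee^T\|\le\rho:=q^{D/2},\qquad \pi\ge1/q.\tag{3}$$

The second is the Cayley graph on $U=\mathbb F_p^3$, where $p=q^{2D+1}$, with connection set
$$S=\{(z,z^3,z^5):z\in\mathbb F_p\setminus\{0\}\}=-S .$$
If three nonzero field elements sum to zero, their cubes sum to three times their product. Therefore
$$S\cap(S+S)=\emptyset,\qquad |S+S|\le|U|/p.\tag{4}$$
By Weil's bound for polynomials of degree at most five [17, Theorem 5.38], a nontrivial character of $U$ has sum at most $4\sqrt p+1$ in modulus on $S$. Its average on $S$ thus has modulus at most $5/\sqrt p$.

A vertex $a$ of our graph $G_q$ consists of a node $\bar a$ and a $D\times M$ array $(a_{j\sigma})$ with entries in $U$. We say that $a,b$ are *linked* at position $(j,\sigma)$ if $a_{j\sigma}-b_{j\sigma}\in S$, and *close* there if $a_{j\sigma}-b_{j\sigma}\in S+S$. They are linked, or close, *in row $j$* if this holds for some $\sigma$. They are *compatible* if

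1. they are linked in row 1;
2. whenever they are close in a row $j<D$, they are linked in row $j+1$;
3. they are not close in row $D$.

Distinct vertices over the same node are adjacent. Vertices $a,b$ over distinct nodes are adjacent exactly when $\Gamma_{\bar a\bar b}=1$ and they are not compatible. The graph has $Kp^{3DM}$ vertices, a fixed power of $q$.

### 3.2. An upper bound for the first lifting

Two vertices linked to a third at the same position are close there. We use this to show that links in one row force links in the next, until the rows run out.

LEMMA 3.2. *There is a constant $C_D$ such that $1/\delta(G_q)\le C_D\,q^{D/2+3}$.*

*Proof.* Take an admissible triple and put $\delta=\Pr(b\simeq c)$. On functions of two vertices,
$$\langle f,g\rangle=\mathbb E\,f(a,b)g(a,c)$$
is a symmetric positive semidefinite form. If $f,g$ take values in $[0,1]$, then
$$\big|\mathbb E\,f(a,b)g(a,c)\Gamma_{\bar b\bar c}-\pi\langle f,g\rangle\big|\le\rho\delta.\tag{5}$$
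Indeed, let $f_u(a,b)=f(a,b)1_{\bar b=u}$, and define $g_v$ likewise. The difference in (5) equals $\sum_{u,v}(\Gamma_{uv}-\pi)\langle f_u,g_v\rangle$. Both $\sum_u\langle f_u,f_u\rangle$ and $\sum_v\langle g_v,g_v\rangle$ are at most $\Pr(\bar b=\bar c)\le\delta$, so (3) applies.

We may assume that $\rho\delta\le\pi/2$, as otherwise the required bound holds. From now on let $g(a,b)=\Gamma_{\bar a\bar b}$. Applying (5) to constants gives $\langle g,1\rangle\ge\pi/2$. By the Cauchy–Schwarz inequality,
$$Z:=\langle g,g\rangle\ge\pi^2/4.$$

Let $f_j$ be $g$ times the indicator of being linked in row $j$, with $f_{D+1}=0$. Define $f_{j\sigma}$ similarly for position $(j,\sigma)$. Put
$$y_j=\frac{\langle f_j,g\rangle}{Z},\qquad \eta=\frac{3\rho\delta}{\pi Z}.$$
Condition 1 gives $g(a,b)-f_1(a,b)\le1_{a\simeq b}$, so $y_1\ge1-\eta$. Conditions 2 and 3 give, for $j\le D$,
$$f_{j\sigma}(a,b)f_{j\sigma}(a,c)\Gamma_{\bar b\bar c}\le f_{j+1}(b,c)\,g(b,a)\,\Gamma_{\bar c\bar a}+1_{b\simeq c}.$$
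Take expectations, permute the triple on the right, and apply (5) to both sides. The result is
$$\pi\langle f_{j\sigma},f_{j\sigma}\rangle\le\pi\langle f_{j+1},g\rangle+3\rho\delta.$$
Since $f_j\le\sum_\sigma f_{j\sigma}$, some $\sigma$ has $\langle f_{j\sigma},g\rangle\ge y_jZ/M$. For this $\sigma$ we have $\langle f_{j\sigma},f_{j\sigma}\rangle\ge y_j^2Z/M^2$. Consequently
$$y_{j+1}\ge y_j^2/M^2-\eta .$$

Let $\beta_1=1/2$ and $\beta_{j+1}=\beta_j^2/(2M^2)$. If $\eta\le\beta_{D+1}$, then $y_j\ge\beta_j$ for all $j\le D+1$, contradicting $y_{D+1}=0$. Thus $\delta\ge\beta_{D+1}\pi^3/(12\rho)$, and (3) completes the proof. □

This counting is in the spirit of Goodman's argument for monochromatic triangles [9].

### 3.3. A lower bound for the Lovász–Schrijver procedure

We exhibit a family of vectors that is almost closed under the column conditions in (1). As in Feige and Krauthgamer [8], the columns $Y(e_0-e_a)$ are handled by monotonicity.

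LEMMA 3.3. *For every $t\ge1$, one has $\operatorname{ls}^{(t)}(G_q)\ge K/(2+t^{D+1})$.*

*Proof.* Given a set $W$ of nodes, let $k_v$ be the number of neighbors of $v$ in $W$. Call $v$ *live* if $v\notin W$ and $k_v<D$.

A *state* on $W$ assigns to each live node $v$ a product set $B_v$ of arrays. Each factor is either $U$ or a translate of $S$. In the latter case we call the position *restricted*. We require that each row has at most $k_v$ restricted positions, and that rows $j>k_v$ have none. The vector $\nu$ of the state is the uniform probability distribution on $B_v$ over each live node $v$, and is zero elsewhere.

Put $\gamma_s=2+st^D$. We prove by induction on $s\le t$ that
$$(\gamma_s,\nu)\in\mathcal F^s(G_q)\quad\text{for every state with }|W|\le t-s.\tag{6}$$
The lemma is the case $s=t$, $W=\emptyset$. The case $s=0$ holds since $\nu\le1$. Let $s\ge1$ and $\gamma=\gamma_s$.

*The matrix.* For each unordered pair of distinct adjacent live nodes $u,v$, put $h=\min(k_u,k_v)+1\le D$. In each row $j\le h$, select one position that is restricted at neither node. This is possible since $M=2D$. Define $w(a,b)$ on $B_u\times B_v$ as a product over all positions, with the following factors:

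- $|U|/|S|$ times the indicator of being linked, at a selected position;
- the indicator of not being close, at every other position in the rows $j\ge h$;
- $1$ at the remaining positions.

If $w(a,b)>0$, then $a,b$ are linked in all rows $j\le h$ and, by (4), close in no row $j\ge h$. They are therefore compatible.

Regard each factor as an integral kernel for the uniform probability measures. A factor of the first kind is within $5/\sqrt p$ of the constant kernel $1$ in operator norm, by the character estimate. For a factor of the second kind, one of the two entries is uniform on $U$, because $j>\min(k_u,k_v)$. By (4), its Hilbert–Schmidt distance from $1$ is at most $1/\sqrt p$. Taking the tensor product gives, for large $q$,
$$\|w-1\|\le(1+5/\sqrt p)^{DM}-1\le1/K.\tag{7}$$

Put $w=1$ over distinct nonadjacent live nodes, and $w=0$ over a single node. Define
$$Y_{00}=\gamma,\qquad Y_{0a}=Y_{a0}=Y_{aa}=\nu_a,\qquad Y_{ab}=\nu_a\nu_b\,w(a,b)/\gamma\quad(a\ne b),$$
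with zero rows outside the support of $\nu$.

*Semidefiniteness.* Let $f$ be a function on the vertices, with restrictions $f_v\in L^2(B_v)$. The Schur complement of $Y_{00}$, evaluated at $f$, equals
$$\sum_v\Big(\|f_v\|^2-\frac{(\mathbb Ef_v)^2}{\gamma}\Big)+\frac1\gamma\sum_{u\ne v}\langle f_u,(w-1)f_v\rangle_{L^2} .$$
By (7), this is at least $(1-2/\gamma)\sum_v\|f_v\|^2\ge0$.

*The columns.* Let $\nu_a>0$, and put $y_b=\nu_bw(a,b)$. Then
$$Ye_a=\frac{\nu_a}{\gamma}(\gamma,\ y+\gamma e_a),$$
and $y$ vanishes on $a$ and its neighbors.

Consider a live node $v\ne\bar a$ adjacent to $\bar a$. Over $v$, the vector $y$ is bounded by the uniform distribution on the set obtained from $B_v$ by restricting each selected position $(j,\sigma)$ to $a_{j\sigma}+S$. This adds at most one restriction per row, and only in rows $j\le k_v+1$. Over the other nodes $v\ne\bar a$ we have $y=\nu$.

It follows that $y\le\nu'+z$, where $\nu'$ is the vector of a state on $W\cup\{\bar a\}$, and $z$ is the part of $y$ over nodes that have ceased to be live. Each such node carries mass at most one, so $e^Tz\le t^D$ by (2). The induction hypothesis and Lemma 1.1(a) give $(\gamma,y)\in\mathcal F^{s-1}$. By Lemma 1.1(b), $Ye_a\in\mathcal F^{s-1}$.

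Finally, $\nu_aw(a,b)\le1$, since selected positions are unrestricted. Hence $Y(e_0-e_a)=(\gamma-\nu_a,y')$, where $0\le y'\le\nu$ and $\gamma-\nu_a\ge\gamma_{s-1}$. This vector lies in $\mathcal F^{s-1}$ by induction and Lemma 1.1(a). Thus (6) holds. □

*Proof of Theorem 3.1.* Fix $D>14/\epsilon$, and apply Lemma 2.2 to $G_q$ with $\lambda=\lceil C_Dq^{D/2+3}\rceil$. For $t\le q^{1/(D+1)}$, Lemma 3.3 gives $\operatorname{ls}^{(t)}\ge q^{D-1}/2$. This exceeds $\lambda^{2-\epsilon}$ for large $q$, because $(2-\epsilon)(D/2+3)<D-1$. The number of vertices is bounded by a fixed power of $q$, so a suitable $c$ exists. □

## 4. Linearly many rounds

THEOREM 4.1. *There are $c>0$ and infinitely many graphs $G$ such that, with $n=|V(G)|$,*
$$\vartheta^{(1)}(G)=\alpha(G)\qquad\text{and}\qquad\operatorname{ls}^{(t)}(G)\ge\alpha(G)+1\quad(t\le cn).$$

THEOREM 4.2. *For every $R\ge1$ there are $c>0$ and infinitely many graphs $G$, of maximum degree bounded in terms of $R$, such that*
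$$\operatorname{ls}^{(t)}(G)\ge R\,\operatorname{las}^{(6)}(G)\qquad(t\le c\,|V(G)|).$$

### 4.1. The graphs

A $\Delta$-regular graph has no orientation with all out-degrees below $\Delta/2$. We encode this impossible task so that three vertices of a stable set determine the outgoing edges at a node, while two reveal nothing about them. The encoding combines Shamir's secret sharing [23] with the conflict graph of Feige et al. [7]. The idea of checking a private computation by pairwise consistency of its participants comes from Ishai et al. [12].

Let $\Delta-1$ be a prime congruent to $1$ modulo $4$. By [19], for infinitely many $m$ there is a simple $\Delta$-regular graph $\Lambda$ on $m$ nodes whose eigenvalues, apart from the largest, have modulus at most $2\sqrt\Delta$. Put
$$k=\lceil\sqrt\Delta\rceil+1,\qquad d=3k+1 .$$
The eigenvalue bound shows that the set $E(W)$ of edges spanned by $W$ satisfies
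$$|E(W)|\le k|W|\qquad\text{if }|W|\le m/\Delta.\tag{8}$$

Let $\mathbb F$ be a finite field of characteristic two with $P\ge3$ nonzero elements, which we call *parties*. For a set $I$ of three parties, let $\lambda_{Ii}$ be the Lagrange coefficients for which $f(0)=\sum_{i\in I}\lambda_{Ii}f(i)$ whenever $\deg f\le2$. They sum to one. Fix a cyclic order on each $I$.

For a node $v$, let $L_v$ be the $\mathbb F$-vector space with one coordinate $s_Z$ for each set $Z$ of at most $d$ neighbors of $v$. For each neighbor $u$, put
$$\ell_{vu}(s)=\sum_{Z\ni u}s_Z .$$
For fixed $v$ these forms are linearly independent, as the singletons $Z$ show. The zeros of the quadratic map
$$Q_v(s)=\Big(1+\sum_Zs_Z,\ (s_Zs_{Z'})_{Z\ne Z'}\Big)$$
are exactly the unit vectors. Put $F_v(s,s')=Q_v(s+s')+Q_v(s)+Q_v(0)$. Since third differences of $Q_v$ vanish,
$$F_v(s,s')+F_v(s',s'')+F_v(s'',s)=Q_v(s+s'+s'').\tag{9}$$

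The graph $H$ consists of $N=Pm$ cliques $X_{vi}$, one for each node $v$ and party $i$. A vertex of $X_{vi}$ is a pair $(s,r)$. Here $s\in L_v$ is its *share*, and its *mask* $r=(r_I)_{I\ni i}$ has components in the target space of $Q_v$. There are two further kinds of edges.

1. Let $i\ne j$. Vertices $(s,r)\in X_{vi}$ and $(s',r')\in X_{vj}$ are adjacent unless
$$r_I+r'_I=F_v(\lambda_{Ii}s,\lambda_{Ij}s')\tag{10}$$
for every $I$ in which $j$ follows $i$, and the corresponding equation holds for every $I$ in which $i$ follows $j$.
2. Let $uv$ be an edge of $\Lambda$. Vertices $(s,r)\in X_{vi}$ and $(s',r')\in X_{ui}$ are adjacent unless
$$\ell_{vu}(s)+\ell_{uv}(s')=1.\tag{11}$$

For fixed $\Delta$ and $P$, the graph $H$ has bounded degree and $O(m)$ vertices.

Consider a stable triple with one vertex $(s_i,r_i)$ in each $X_{vi}$, $i\in I$. Adding the three equations (10) and using (9) shows that
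$$\sum_{i\in I}\lambda_{Ii}s_i\ \text{ is the unit vector of some set }Z.\tag{12}$$
We say that the triple *points to* the nodes of $Z$.

### 4.2. A lower bound for the Lovász–Schrijver procedure

The next proof uses a closure argument of the kind employed in [5, 1, 22].

LEMMA 4.3. *If $(k+1)t\le m/\Delta-1$, then $\operatorname{ls}^{(t)}(H)\ge N$.*

*Proof.* A *labeling* $\omega$ of a node set $W$ is a stable set with one vertex in each $X_{vi}$, $v\in W$, whose shares have the form
$$s_{vi}=\zeta_v+i\,s'_v+i^2s''_v,\qquad \zeta_v\text{ a unit vector}.$$
Call the nodes outside $W$ *free*. Let $x^\omega$ be the incidence vector of $\omega$ over $W$. For free $v$, let $x^\omega$ be the uniform probability distribution on the vertices of $X_{vi}$ that have no neighbor in $\omega$. These vertices have an arbitrary mask, and a share in the nonempty affine space $L_{vi}$ prescribed by (11). Since the coordinates over free nodes are at most $1/2$, we have $(1,x^\omega)\in\mathcal F^0(H)$.

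*Extending a labeling.* Let $v$ be free, with at most $d$ neighbors in $W$. Choose a unit vector $\zeta_v$ with $\ell_{vu}(\zeta_v)=1+\ell_{uv}(\zeta_u)$ for these neighbors $u$. Choose $s'_v,s''_v$ independently and uniformly, subject to
$$\ell_{vu}(s'_v)=\ell_{uv}(s'_u),\qquad \ell_{vu}(s''_v)=\ell_{uv}(s''_u)$$
for the same neighbors. Independently for each $I$, choose a uniform solution of the three equations (10). Solutions exist by (9).

This gives a random labeling $\omega_v$ of $W\cup\{v\}$. Any two of its shares $s_{vi},s_{vj}$ are independent and uniform on $L_{vi},L_{vj}$, since the vectors $(i,i^2)$ and $(j,j^2)$ are linearly independent. Each single mask is uniform and independent of all the shares. For each free neighbor $u$, the value $\ell_{vu}(s_{vi})$ is uniform on $\mathbb F$. Hence
$$x^\omega=\mathbb E\,x^{\omega_v}.\tag{13}$$

*The matrix.* Suppose that every free node has at most $k$ neighbors in $W$. Put $\omega_v=\omega$ for $v\in W$, and define
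$$Ye_0=(1,x^\omega),\qquad Ye_a=\mathbb E\big[1_{a\in\omega_v}\,(1,x^{\omega_v})\big]\quad(a\in X_{vi}).$$
By (13), the columns belonging to one clique sum to $Ye_0$, and $\operatorname{diag}Y=Ye_0$. The block of $Y$ belonging to two distinct cliques is a joint distribution of one of three types.

- For $X_{vi},X_{vj}$ with $v$ free, it is the law of the two vertices chosen by $\omega_v$.
- For $X_{vi},X_{ui}$ with $u,v$ free and adjacent, it is uniform on the pairs in the support of $x^\omega$ that satisfy (11).
- In every other case it is the product distribution. For $X_{vi},X_{uj}$ with $u,v$ free and adjacent and $i\ne j$, this holds because $s_{vj}$ is independent of the vertex chosen in $X_{vi}$.

In particular, $Y$ is symmetric.

To prove $Y\succeq0$, consider the Schur complement of $Y_{00}$, whose blocks are the covariances of these distributions. Cliques over $W$ contribute zero. Write a function on the support in a free clique as $\phi_{vi}(s)+\psi_{vi}(s,r)$, where $\psi_{vi}$ has mean zero in $r$ for each $s$. By the description above, $\psi_{vi}$ is uncorrelated with every $\phi_{uj}$, and with every $\psi_{uj}$ for $u\ne v$. Also $\phi_{vi}$ and $\phi_{uj}$ are uncorrelated for $i\ne j$. The quadratic form therefore equals
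$$\sum_v\operatorname{Var}\Big(\sum_i\psi_{vi}\Big)+\sum_i\operatorname{Var}\Big(\sum_v\phi_{vi}\Big)\ \ge\ 0 .$$
The first variances are taken under $\omega_v$. For the second, fix $i$. Independently for each edge between free nodes, choose the two values in (11) uniformly with sum one. Then choose the $s_{vi}\in L_{vi}$ independently and uniformly with these values. This distribution has the required pair marginals.

*The induction.* Put $\mu(W)=(k+1)|W|-|E(W)|$. By (8), $|W|\le\mu(W)$ whenever $|W|\le m/\Delta$. Call $W$ *$t$-safe* if every free node has at most $k$ neighbors in $W$, and
$$|W|\le m/\Delta,\qquad \mu(W)\le m/\Delta-1-(k+1)t .$$
We claim that $(1,x^\omega)\in\mathcal F^t(H)$ for every labeling of a $t$-safe set. The case $t=0$ was noted above.

Let $t\ge1$, and let $v$ be free. Adding $v$ to $W$ increases $\mu$ by at most $k+1$. Continue adding nodes with more than $k$ neighbors in the current set, as long as there are any. These further steps do not increase $\mu$. Before each addition the size is at most $\mu\le m/\Delta-1$, so (8) remains applicable. We end with a $(t-1)$-safe set $W^*$.

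By (8), every nonempty subgraph of $\Lambda$ inside $W^*$ has a node of degree at most $2k$. We can thus order $W^*\setminus(W\cup\{v\})$ so that each node has at most $2k$ earlier neighbors. Each also has at most $k+1$ neighbors in $W\cup\{v\}$, making at most $d$ in total.

Repeated use of (13) now expresses each $x^{\omega_v}$ as an average of vectors of labelings of $W^*$. By induction, every $Ye_a$ lies in $\mathcal F^{t-1}(H)$; for $a$ over $W$, use that $W$ is itself $(t-1)$-safe. The vector $Y(e_0-e_a)$ also lies in this cone, being the sum of the other columns of the same clique. This proves the claim.

The lemma is the case $W=\emptyset$. □

### 4.3. An upper bound for the first lifting

Take $\mathbb F=\mathbb F_4$ and $\Delta=102$, so that $d=37$. There are three parties, which we number $1,2,3$, and their Lagrange coefficients all equal one. All implied constants in this subsection are absolute.

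LEMMA 4.4. *For these parameters, $1/\delta(H)\le N-c_0$, where $c_0>0$ is independent of $m$.*

*Proof.* Take an admissible triple. For functions on the vertices, put
$$T(f,g,h)=\mathbb E\,f(a)g(b)h(c),\qquad \|h\|^2=T(1,h,h).$$
For each of the $N$ cliques $X$, let $p_X=\Pr(a\in X)$ and $\tau_X=\|1_X-1/N\|$. Let $\kappa$ be the probability that $b,c$ are adjacent and in different cliques. Expanding the squares gives
$$\eta:=\Pr(b\simeq c)-\frac1N=\sum_X\tau_X^2+\kappa.\tag{14}$$

The form $T(1_X,\cdot,\cdot)$ is positive semidefinite and is dominated by $T(1,\cdot,\cdot)$. The triangle inequality therefore gives
$$T(1_X,1_{X'},1_{X'})^{1/2}\le\sqrt{p_X}/N+\tau_{X'}.$$
Let $|f|\le1_X$ and $|g|\le1_{X'}$. Applying the Cauchy–Schwarz inequality for each fixed $a$, and then to the sum over $a$, we obtain
$$|T(f,g,h)|\le T(1_X,g,g)^{1/2}\,T(1_X,h,h)^{1/2}\le\Big(\frac{\sqrt{p_X}}N+\tau_{X'}\Big)\|h\|.\tag{15}$$
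For $g=1/N$ the same bound holds without the term $\tau_{X'}$.

Put $\mathcal E=\sqrt\eta/N+\eta$. A sum of terms (15) is $O(\mathcal E)$, provided that each clique occurs boundedly often as $X$ or $X'$, and $\sum\|h\|^2=O(\eta)$. We use this observation twice.

First, write $1_{vi}$ for the indicator of $X_{vi}$, and number the parties so that $\sum_vp_{X_{v1}}\ge1/3$. We have
$$T(1_{v1},1_{v2},1_{v3})=\frac{p_{X_{v1}}}{N^2}+T\big(1_{v1},\tfrac1N,1_{v2}-\tfrac1N\big)+T\big(1_{v1},1_{v2},1_{v3}-\tfrac1N\big).$$
Summing over $v$ gives
$$\sum_vT(1_{v1},1_{v2},1_{v3})\ge\frac1{3N^2}-O(\mathcal E).\tag{16}$$

Let $\chi$ be an additive character of $\mathbb F_4$ with $\chi(1)=-1$. For adjacent nodes $v,u$, let $\chi^{vu}_i$ equal $\chi(\ell_{vu}(s))$ on $X_{vi}$ and zero elsewhere. Put
$$\beta_{vu}=T(\chi_1^{vu},\chi_2^{vu},\chi_3^{vu}).$$
On a stable triple in $X_{v1}\times X_{v2}\times X_{v3}$, the product of these three functions is $-1$ if the triple points to $u$, and $1$ otherwise, by (12). Its sum over $u$ is then at least $\Delta-2d=28$. On other triples the sum is at least $-\Delta$, and such triples have total probability at most $3\kappa$. From (14) and (16),
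$$\sum_{uv\in E(\Lambda)}(\beta_{vu}+\beta_{uv})\ge\frac{28}{3N^2}-O(\mathcal E).\tag{17}$$

Second, fix an edge $uv$ and put $h_i=\chi_i^{vu}+\chi_i^{uv}$. By (11), $h_i(b)h_i(c)$ is at most $(1_{vi}-1_{ui})(b)\,(1_{vi}-1_{ui})(c)$, unless $bc$ is an edge between $X_{vi}$ and $X_{ui}$. In that case the excess is at most two. Hence the sum of $\|h_i\|^2$ over all edges and parties is $O(\eta)$. Moreover,
$$\beta_{vu}+\beta_{uv}=T(h_1,\chi_2^{vu},\chi_3^{vu})-T(\chi_1^{uv},h_2,\chi_3^{vu})+T(\chi_1^{uv},\chi_2^{uv},h_3).$$
Since $T$ is symmetric, (15) applies to all three terms. The left side of (17) is therefore $O(\mathcal E)$.

We conclude that $N^{-2}=O(\sqrt\eta/N+\eta)$. Thus $\eta\ge c_1/N^2$ for an absolute constant $c_1\in(0,1]$, and
$$1/\delta(H)\le N^2/(N+c_1)\le N-c_1/2.\qquad □$$

*Proof of Theorem 4.1.* Let $L=\lceil1/c_0\rceil$. By Lemmas 2.3 and 4.4, $1/\delta(H[L])\le LN-1$. Apply Lemma 2.2 with $\lambda=LN-1$. The resulting graph has $O(m)$ vertices and satisfies $\vartheta^{(1)}=\alpha=LN-1$. By Lemmas 2.3 and 4.3, it has $\operatorname{ls}^{(t)}\ge LN$ whenever $13t\le m/102-1$. □

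### 4.4. Arbitrarily large ratios

We return to general $\Delta$ and $P$.

*Proof of Theorem 4.2.* Let $\tilde{\mathbb E}$ be feasible for $\operatorname{las}^{(6)}(H)$. It takes values in $[0,1]$ on idempotents of degree at most six. The sums $y_{vi}=\sum_{a\in X_{vi}}x_a$ are idempotents.

Fix a set $I$ of three parties, and put $z_v=\prod_{i\in I}y_{vi}$. This is the sum of the monomials of the stable triples considered in (12). Let $o_{vu}$ be the sum of those that point to $u$. It is also an idempotent, and $\sum_u\tilde{\mathbb E}o_{vu}\le d\,\tilde{\mathbb E}z_v$.

Suppose that two such triples, at adjacent nodes $u,v$, together form a stable set. By (11) and $\sum_i\lambda_{Ii}=1$, exactly one of them points to the other's node. Hence $z_uz_v=o_{uv}z_v+o_{vu}z_u$. Since $o_{uv}(1-z_v)$ is an idempotent,
$$\sum_{uv\in E(\Lambda)}\tilde{\mathbb E}z_uz_v\le d\,\sigma,\qquad\text{where }\sigma=\sum_v\tilde{\mathbb E}z_v .$$
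The matrix $(\tilde{\mathbb E}z_uz_v)$ is positive semidefinite, has trace $\sigma$, and has entry sum at least $\sigma^2$. The eigenvalue bound for $\Lambda$ therefore gives
$$2\sum_{uv\in E(\Lambda)}\tilde{\mathbb E}z_uz_v\ge\frac\Delta m\sigma^2-2\sqrt\Delta\,\sigma .$$
It follows that $\sigma\le\theta m$, where $\theta=(2d+2\sqrt\Delta)/\Delta=O(\Delta^{-1/2})$.

Now let $y_v=\sum_iy_{vi}$ and $\bar y_v=\tilde{\mathbb E}y_v\ge0$. The polynomial $(y_v+2\bar y_v)(y_v-\bar y_v)^2$ is a sum of squares of degree four modulo the relations, so $\bar y_v^3\le\tilde{\mathbb E}y_v^3$. In the expansion of $y_v^3$, at most $3P^2$ terms repeat a party. Applying the bound on $\sigma$ to the other terms gives
$$\frac1m\sum_v\bar y_v^3\le\theta P^3+3P^2 .$$
By convexity, $\operatorname{las}^{(6)}(H)\le(\theta+3/P)^{1/3}N$. Choose $\Delta$ and $P$ so that $\theta+3/P\le R^{-3}$, and apply Lemma 4.3. □

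## 5. Conclusions and future work

The inequality $\operatorname{ls}^{(1)}\le\vartheta^{(0)}$ has no analogue for any higher lifting with a sublinear number of rounds. A single semidefinite program with $O(n^3)$ variables can give $\alpha(G)$ exactly where $N_+$ needs $\Omega(n)$ rounds. It can also do so where $N_+$ is wrong by a power of $n$ after polynomially many rounds.

These two effects occur on different families, and the exponent in Theorem 3.1 is small. We do not know the best trade-off between $t$ and the ratio $\operatorname{ls}^{(t)}/\vartheta^{(1)}$. In particular, we leave open whether Theorem 4.2, without its degree restriction, holds with a fixed copositive lifting in place of the Lasserre bound.
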